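\documentclass[a4paper,11pt]{revtex4-1}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Hierarchical Prisoner's Dilemma under Voluntary Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the hierarchical public-goods game of Fujimoto, Sagawa, and Kaneko, groups compete for a resource $M$, and each group imposes cooperation or defection on all of its members. We ask how many members would cooperate if they were free to opt out. The cooperators of a group act jointly, each individual anticipates the effect of joining or leaving them, and an indifferent individual joins. With two groups, no stable state has more than two cooperators in a group. With $m\ge3$ groups of equal size $n$, we find all stable states: every group has the same number of cooperators, which can be any integer between $\sqrt{m-1}$ and $m-1$, capped at $n$. Thus, the full arms race is stable exactly when $m>n$, and it is the only stable state exactly when $m\ge(n-1)^2+2$, although everyone prefers universal defection. For unequal sizes, we give a sufficient condition for a stable state to exist and an example without one. Finally, we consider many groups whose sizes are of order at least $m$ and are drawn independently from a rescaled density with compact support in $(0,\infty)$. If the Lanchester exponent differs from one, stable states almost surely exist for large $m$, and all of them obey one limit law: the cost paid by a competing group of size $N_i$ is uniformly distributed between $0$ and $M/N_i$.
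\end{abstract}

\maketitle

\section*{Introduction}
Many groups that compete with one another cannot command their members. A country can levy a tax for its army, but a band, a village, or a lobby depends on volunteers. Those who stay at home share in whatever the volunteers win, so that little cooperation is expected in a large group \cite{Olson}. How much of a struggle between groups can be carried by volunteers is therefore a basic question about hierarchical societies.

Fujimoto, Sagawa, and Kaneko \cite{FSK} introduced the hierarchical public-goods (HPG) game to describe such a struggle. Each of two groups adopts a policy. Under cooperation (C), the members pay what is best for the group, and under defection (D), they pay what is best for themselves. Groups of similar size both choose C, although both would gain if both chose D. This is the hierarchical prisoner's dilemma. The policy, however, binds every member. Those authors point to unequal payments within a group as a subject for further study, but do not ask whether a member would accept the policy C in the first place.

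In the allegory of the arms race, suppose that the military tax is replaced by a defense association, which each citizen may join or leave. One would expect the associations to dissolve and the dilemma to disappear. We show that the answer depends on the number $m$ of groups. For two groups, no association with more than two members is stable. For three groups, arbitrarily large ones can be stable. For $m\ge3$ groups of equal size, we determine all stable states, and find that the full arms race is stable exactly when there are more groups than members in a group. For many large groups of random size, with a Lanchester exponent other than one, we prove existence and a limit law shared by all stable states.

Several lines of earlier work are related to ours. Free riding in contests between groups was analyzed by Nitzan \cite{Nitzan}. Kolmar and Wagener \cite{Kolmar} let two groups decide whether to eliminate it, again for the group as a whole. Cheikbossian \cite{Cheik} sustained cooperation within competing groups by punishment in a repeated game, whereas our game is played once. Other studies concern the formation of the competing alliances or lobbies themselves \cite{Garfinkel,Bloch,Block}, or entry into groups when those who stay out receive none of the prize \cite{Boosey}. Our notion of stability is that of d'Aspremont et al.\ \cite{dAspremont}. It has mostly been applied to a single coalition, which is often small but can be large for suitable payoff functions \cite{Barrett,Karp,Gilles}. In particular, a given threshold for the provision of a public good can make each contributor pivotal \cite{Palfrey}. In the HPG game no threshold is given. Each group's threshold is created by the coalitions in the other groups, so that all of them must be determined together. To our knowledge, this problem has not been treated before.

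\section*{Model of the HPG game with voluntary participation}
There are $m\ge2$ groups with sizes $N_i\ge2$. Individual $j$ in group $i$ pays a cost $x_{ij}\ge0$, and $X_i:=\sum_jx_{ij}$. The payoff is that of Ref.~\cite{FSK}, written for $m$ groups:
\begin{equation}
u_{ij}=\frac{p_iM}{N_i}-x_{ij},\qquad
p_i=\frac{X_iN_i^{\alpha}}{\sum_lX_lN_l^{\alpha}} .
\label{payoff}
\end{equation}
Here, $M$ is the resource, $p_i$ is the share of group $i$, and $\alpha>0$ is the Lanchester exponent. The division of the resource when nobody pays will play no role.

The game has two stages. First, each individual decides whether to be a cooperator, and all decisions are observed. Second, costs are paid simultaneously. The cooperators of a group choose a common cost to maximize the sum of their own payoffs, while each defector maximizes his or her own payoff.

Let $k_i$ be the number of cooperators in group $i$. Then, $k_i=N_i$ is the policy C. A lone cooperator has the same objective as a defector, so that we write $k_i=1$ for both zero and one cooperator. This is the policy D, under which all members pay equally, as in Ref.~\cite{FSK}. A \emph{state} is a vector $(k_1,\dots,k_m)$ of integers with $1\le k_i\le N_i$.

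\section*{Game between groups}
The second stage is a standard asymmetric contest \cite{Hillman,Cornes}, in which only the party with the highest stake in each group pays \cite{Baik}. Put $b_i:=N_i^{\alpha-1}$, and call $s_i:=k_ib_i$ the \emph{strength} of group $i$. The equilibrium is given by
\begin{equation}
p_i=\Big(1-\frac{Y}{s_i}\Big)_+,\qquad \sum_ip_i=1,\qquad
X_i=\frac{M}{N_i}k_ip_i(1-p_i),
\label{eq}
\end{equation}
where $x_+:=\max\{x,0\}$ (see Supporting Information). The first two equations determine $Y=\sum_iX_iN_i^\alpha/M$, which measures the intensity of the competition. We call group $i$ \emph{active} if $p_i>0$. At least two groups are always active.

Let $p_i(k)$ denote the share of group $i$ when it has $k$ cooperators and the other groups keep their numbers. In units of $M/N_i$, a cooperator receives $p_i(k)^2$ for $k\ge2$, and a defector receives
\begin{equation}
d_i(k)=\begin{cases}
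p_i(k) & (k\ge2),\\
p_i(1)\big(1-\frac{1-p_i(1)}{N_i}\big) & (k=1).
\end{cases}
\label{def}
\end{equation}
For $m=2$ and $k_i\in\{1,N_i\}$, these payoffs reproduce Eq.~4 of Ref.~\cite{FSK}.

\section*{Game between individuals}
We now turn to the first stage. A state is \emph{stable} if every group satisfies
\begin{align}
&k_i=1\quad\text{or}\quad p_i(k_i)^2\ge d_i(k_i-1),\tag{I}\\
&k_i=N_i\quad\text{or}\quad p_i(k_i+1)^2<d_i(k_i).\tag{E}
\end{align}
The internal condition (I) says that no cooperator gains by leaving. The external condition (E) says that a defector loses by joining. Its strict inequality means that an indifferent individual cooperates. This convention excludes states in which a group wins nothing merely because no single newcomer can make it active.

\begin{theorem}\label{T1}
If an active group with $k_i\ge3$ satisfies {\rm(I)}, then
\begin{equation}
(k_i-1)\,p_i\le1-\frac{1-p_i^2}{m-1}.
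\label{master}
\end{equation}
Consequently, in a stable state with $m=2$, each group has at most two cooperators. In a stable state with $m\ge3$, a group with the largest share has at most $m-1$ cooperators.
\end{theorem}

All proofs are given in Supporting Information. For two groups with at least three members each, the policy C thus always requires compulsion, whatever the sizes and $\alpha$ are.

A third group changes this conclusion. Take $\alpha=2$ and any $n\ge3$. Then,
\begin{equation}
(k_1,k_2,k_3)=(2,2,n)\ \text{ is stable for }\ (N_1,N_2,N_3)=\big(n(n-1),\,n(n-1),\,n\big).
\label{three}
\end{equation}
Here, the whole of the smallest group cooperates voluntarily. The reason is as follows. A single rival relaxes its effort as a group weakens, and always leaves it a positive share. Two rivals keep each other armed, so that a group below a certain strength wins nothing. Just above this threshold, a cooperator who leaves has nothing to free-ride on.

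\section*{Distribution of cooperators}
In fact, every active group stays within two cooperators of the strength $Y$.

\begin{theorem}\label{T2}
In a stable state, put $N_*:=Y^{1/\alpha}$. Group $i$ is active if and only if $N_i>N_*$. The active groups satisfy
\begin{equation}
0<\frac{k_i}{N_i}-\Big(\frac{N_*}{N_i}\Big)^{\alpha}<\frac{2}{N_i},\qquad
X_i<\frac{M}{N_i},\qquad
Y<\sum_{j\ \mathrm{active}}b_j .
\label{structure}
\end{equation}
\end{theorem}

First, the fraction of cooperators falls as $N_i^{-\alpha}$, up to two individuals. The smallest active groups are the most mobilized, and free riding offsets the factor $N_i^\alpha$ in the strength. Second, a whole group pays less than one of its members would receive if the group won the entire resource.

The existence of a stable state is not automatic.

\begin{theorem}\label{T3}
{\rm(a)} Suppose that $m\ge3$ and $\min_iN_i^\alpha\ge\sum_jN_j^{\alpha-1}$. Then, stable states exist, and all groups are active in each of them. One of these states has the greatest number of cooperators in every group.

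{\rm(b)} There is no stable state for $\alpha=2$ with three groups of sizes $600$, $225$, and $108$, together with $10^7$ groups of size $20$.
\end{theorem}

In (a), more cooperators in one group raise the thresholds of the others, and so support more cooperators there. In (b), the small groups enter whenever the competition weakens, which destroys this monotonicity. Their number is chosen only to simplify the estimates.

\section*{Hierarchical prisoner's dilemma}
For groups of equal size, all stable states can be listed.

\begin{theorem}\label{T4}
Let $m\ge3$ and $N_i=n$ for all $i$. A state is stable if and only if all groups have the same number $k$ of cooperators and
\begin{equation}
\min\{n,\sqrt{m-1}\}\le k\le\min\{n,m-1\}.
\label{band}
\end{equation}
For $\alpha=1$ and arbitrary sizes $N_i\ge m\ge3$, the stable states are likewise those with a common $k$ satisfying $\sqrt{m-1}\le k\le m-1$.
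\end{theorem}

The number of volunteers is thus set by the number of rivals, and the group size enters only as a cap. Full cooperation, $k=n$, is stable exactly when $m>n$. It is the only stable state exactly when $m\ge(n-1)^2+2$ (see Table~\ref{tab}).

\begin{table}[h]
\caption{Stable numbers of cooperators for $m$ groups of size $n=5$.}
\label{tab}
\begin{tabular}{c|cccccc}
\hline
$m$ & 3 & 4 & 5 & 6--10 & 11--17 & $\ge18$\\
\hline
$k$ & \ 2\ & \ 2, 3\ & \ 2, 3, 4\ & \ 3, 4, 5\ & \ 4, 5\ & \ 5\ \\
\hline
\end{tabular}
\end{table}

When all groups follow C, or all follow D, each individual receives respectively
\begin{equation*}
u_{\mathrm C}=\frac{M}{m^2n},\qquad
u_{\mathrm D}=\frac{M}{mn}\Big(1-\frac{m-1}{mn}\Big).
\end{equation*}
Hence, $u_{\mathrm D}/u_{\mathrm C}=m-(m-1)/n\ge(m+1)/2$. For $m>n$, everyone would gain from universal defection, yet nobody gains by leaving. The hierarchical prisoner's dilemma then arises without any choice of policy by the groups. In the allegory, the right to refuse the military tax stops the arms race between two large countries, but not that among many small ones of equal size.

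\section*{Dependence on $m$}
Equal groups cross their thresholds together, which allows the wide range in Eq.~\ref{band}. We next show that a spread of sizes makes the intensity of the competition asymptotically unique.

Let $\nu_1,\nu_2,\dots$ be independent samples from a density $f$ with compact support in $(0,\infty)$. Put $N_i=\lceil L\nu_i\rceil$ for $i\le m$, where the scale $L=L(m)$ satisfies $m/L\to\lambda\in[0,\infty)$ as $m\to\infty$. Let $y>0$ be the unique solution of
\begin{equation}
y=H(y),\qquad H(w):=\frac12\int_{\nu^\alpha>\lambda w}\nu^{\alpha-1}f(\nu)\,d\nu .
\label{self}
\end{equation}

\begin{theorem}\label{T5}
In this setting, let $\alpha\ne1$. With probability one, stable states exist for all large $m$, and every sequence of stable states has the following properties.

{\rm(a)} $Y/(mL^{\alpha-1})\to y$. Uniformly over the active groups, $k_i/m-y\nu_i^{1-\alpha}\to0$.

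{\rm(b)} The empirical distribution of $(\nu_i,\,N_iX_i/M)$ over the active groups converges to a product. Its factors are $f$ conditioned on $\nu^\alpha>\lambda y$ and the uniform distribution on $[0,1]$.

{\rm(c)} The fraction of the resource spent on the competition satisfies
\begin{equation*}
\frac1M\sum_iX_i\to W(\lambda):=\frac{\lambda}{2}\int_{\nu^\alpha>\lambda y}\frac{f(\nu)}{\nu}\,d\nu ,
\end{equation*}
where $W(0)=0$ and $W(\lambda)\to1$ as $\lambda\to\infty$.
\end{theorem}

Both $Y$ and the total cost are thus asymptotically one half of the bounds that Theorem~\ref{T2} gives for the active groups. The factor $1/2$ comes from rounding. For almost all active groups, $k_i$ is the first integer above $Y/b_i$, and the cost is determined by the excess of $k_i$ over $Y/b_i$. These excesses become uniformly distributed.

By (c), the ratio of the number of groups to their size again controls the dilemma. In the limit, almost nothing is wasted when this ratio is small, and almost everything when it is large.

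\section*{Dependence on $\alpha$}
For $\lambda=0$ and $\alpha\ne1$, all groups are active for large $m$, and Theorem~\ref{T5}(a) reads
\begin{equation}
k_i\sim\frac12\sum_j\Big(\frac{N_j}{N_i}\Big)^{\alpha-1}.
\label{half}
\end{equation}
A larger group therefore has more cooperators for $\alpha<1$, but fewer, even in absolute number, for $\alpha>1$. For $\alpha=2$, we obtain $k_i\sim N/(2N_i)$, where $N$ is the total population.

The case $\alpha=1$ is singular. The right-hand side of Eq.~\ref{half} is then $m/2$, whereas Theorem~\ref{T4} shows that every common value from $\sqrt{m-1}$ to $m-1$ is stable. Here, $b_i=1$ for all groups, so that their thresholds coincide even when their sizes differ. The assumption $\alpha\ne1$ in Theorem~\ref{T5} cannot be removed.

\section*{Discussion}
We have replaced the policy of a group in the HPG game by the free decisions of its members. With two groups, these decisions leave at most two cooperators in each. With more groups, the struggle among the rivals sets a threshold that a group must pass to win anything, and this threshold holds its cooperators together. Individual self-interest, which restrains the arms race between two groups, can then sustain it.

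The ratio of group size to the number of groups also governs the multi-level selection model of Traulsen and Nowak \cite{Traulsen}. There it arises from fixation probabilities, whereas here it arises from individual incentives in a single play.

Our results use the linear costs and capacities of Eq.~\ref{payoff}, which make weak groups withdraw completely. They also assume one coalition per group, whose size is observed and whose agreement binds those who have joined. We have not treated nonlinear costs or imperfect observation, nor characterized all the lists of sizes for which a stable state exists.

\newpage
\begin{center}
{\LARGE\bf Supporting Information}
\end{center}

\section{Game between groups}
In this section, we derive Eqs.~\ref{eq} and \ref{def}. If nobody pays, a group can win everything at an arbitrarily small cost. If only one group pays, it can pay less. Hence, at least two groups pay in any equilibrium. At such a profile, each payoff is concave in the player's own cost, and the first-order conditions are necessary and sufficient.

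With $Y=\sum_iX_iN_i^\alpha/M$, we have $\partial p_i/\partial X_i=N_i^\alpha(1-p_i)/(MY)$. The marginal payoff is therefore $k_ib_i(1-p_i)/Y-1$ for the cooperators and $b_i(1-p_i)/Y-1$ for a defector. For $k_i\ge2$, the latter is smaller, so that defectors pay nothing. For any $k_i$, the conditions are $s_i(1-p_i)\le Y$, with equality if $p_i>0$. This gives $p_i=(1-Y/s_i)_+$ and $F(Y)=1$, where
\begin{equation*}
F(w):=\sum_j(1-w/s_j)_+ .
\end{equation*}
The function $F$ is continuous, equals $m$ at zero, and decreases strictly until it vanishes. Thus, $Y$ is unique. It is continuous and nondecreasing in each strength, and homogeneous of degree one in the strengths. Finally,
\begin{equation}
\frac{N_iX_i}{M}=\frac{p_iY}{b_i}=k_ip_i(1-p_i).
\label{cost}
\end{equation}
Dividing $X_i$ among the $k_i$ cooperators, or among all members if $k_i=1$, gives the stated payoffs.

\section{Game between individuals}
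\emph{Proof of Theorem~\ref{T1}.} Write $k=k_i$, $p=p_i$, and $z=1-p$. Suppose that the departure of a cooperator changes $Y$ to $\theta Y$ and $z$ to $z'$. Then, $\theta\le1$, and (I) reads $z'\ge z(1+p)$. Since $z'=\min\{1,\theta zk/(k-1)\}$, we get $\theta\ge(1+p)(k-1)/k$.

The new share of any rival $j$ is at most $1-\theta(1-p_j)$. Indeed, equality holds if $j$ was active, and otherwise $Y/s_j\ge1$. Summing over the rivals, we obtain
\begin{equation*}
z(1+p)\le z'\le m-1-\theta(m-1-z)\le m-1-(1+p)\frac{k-1}{k}(m-1-z).
\end{equation*}
Multiplication by $k$ gives $(1+p)\{z+(k-1)(m-1)\}\le k(m-1)$, which is Eq.~\ref{master}.

For $m=2$, both groups are active, and Eq.~\ref{master} becomes $k-1\le p$, which is impossible. For $m\ge3$, it reads $(m-1)(k-1)\le p+(m-2)/p$. The right-hand side decreases on $(0,1]$, and the largest share is at least $1/m$. For this share, $(m-1)(k-1)\le1/m+m(m-2)<(m-1)^2$, so that $k\le m-1$. \hfill$\square$

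In particular, every group that satisfies (I) has
\begin{equation}
(k_i-1)p_i<1,
\label{weak}
\end{equation}
since this is trivial for $k_i\le2$ or $p_i=0$.

Next, we derive a criterion for stability when $m\ge3$ and all groups are active. Define the \emph{formal} shares $\hat p_j=1-\hat Y/s_j$ by $\sum_j\hat p_j=1$, allowing negative values. Since $F(\hat Y)\ge1$, we have $Y\ge\hat Y$ and $p_j\le(\hat p_j)_+$. If no formal share is negative, the formal and true shares coincide. They also coincide if all groups are active. Solving for $\hat Y$, we find
\begin{equation*}
1-\hat p_i(k)=\frac{(m-1)r_i}{k+r_i},\qquad
r_i:=\Big(b_i\sum_{j\ne i}\frac1{s_j}\Big)^{-1}.
\end{equation*}
Put $Q(t,r):=(t-(m-2)r)(t+r)$. Using $1-\hat p^2=(1-\hat p)(1+\hat p)$, we obtain for $k\ge2$
\begin{equation}
\hat p_i(k)^2\ge\hat p_i(k-1)
\iff \hat p_i(k)(k-1+r_i)\le1
\iff Q(k-1,r_i)\le1 .
\label{Q}
\end{equation}
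Since $Q(t,r)=t^2-(m-3)tr-(m-2)r^2$, the function $Q$ decreases in $r>0$ for $t\ge0$, and $Q(1,r)<1$.

\begin{lemma}\label{L1}
Let $m\ge3$, and let all groups be active.

{\rm(i)} Group $i$ satisfies {\rm(I)} if and only if $Q(k_i-1,r_i)\le1$.

{\rm(ii)} For $k_i<N_i$, the inequality $Q(k_i,r_i)>1$ implies {\rm(E)}. The converse holds if no formal share is negative after $k_i$ is increased by one.
\end{lemma}

\emph{Proof.} (i) For $k_i=1$, both conditions hold. Otherwise, a departure lowers $\hat Y$, so that the formal shares of the rivals remain positive. Hence, $p_i(k_i-1)=(\hat p_i(k_i-1))_+$, and Eq.~\ref{Q} proves the claim for $k_i\ge3$. For $k_i=2$, both conditions hold, because $Q(1,r_i)<1$ and $d_i(1)\le p_i(1)$.

(ii) If $Q(k_i,r_i)>1$, then $k_i\ge2$, and $p_i(k_i+1)^2\le\hat p_i(k_i+1)^2<p_i(k_i)=d_i(k_i)$. If $Q(k_i,r_i)\le1$ and the new formal shares are the true ones, then $p_i(k_i+1)^2\ge p_i(k_i)\ge d_i(k_i)$. \hfill$\square$

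We now verify Eq.~\ref{three}. The formal shares are $(n-1,n-1,1)/(2n-1)$, and are positive. For the third group, $r_3=n-1$ and $Q(n-1,r_3)=0$. For the other two, $r_i=(3/2-1/n)^{-1}<1$, so that $Q(1,r_i)<1<4-r_i^2=Q(2,r_i)$. The state is stable by Lemma~\ref{L1}.

\section{Distribution of cooperators}
\emph{Proof of Theorem~\ref{T2}.} An active group has $Y<s_i\le N_i^\alpha$. An inactive group has $d_i(k_i)=0$, so that (E) forces $k_i=N_i$ and hence $N_i^\alpha\le Y$. For an active group, Eq.~\ref{weak} gives
\begin{equation}
0<k_i-Y/b_i=k_ip_i<1+p_i<2 .
\label{round}
\end{equation}
Division by $N_i$ proves the first claim of Eq.~\ref{structure}. By Eq.~\ref{cost}, we have $N_iX_i/M=p_iY/b_i<1-p_i^2$. This proves the second claim, and summing $p_iY<b_i$ proves the third. \hfill$\square$

\emph{Proof of Theorem~\ref{T3}(a).} For a state $\mathbf k$, define
\begin{equation*}
B_i(\mathbf k):=\max\{k\in\{1,\dots,N_i\}:Q(k-1,r_i)\le1\}.
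\end{equation*}
The number $r_i$ increases with each $k_j$, $j\ne i$, and does not depend on $k_i$. Thus, $B$ is an order-preserving map of the finite lattice of states. By Tarski's theorem \cite{Tarski}, it has a greatest fixed point, which dominates every $\mathbf k$ with $\mathbf k\le B(\mathbf k)$.

At a fixed point, $k_i\ge2$, and Eq.~\ref{Q} gives $(k_i-1)\hat p_i<1$. Hence,
$\hat p_i\hat Y=b_ik_i\hat p_i(1-\hat p_i)<b_i(1-\hat p_i^2)\le b_i$.
Summation yields $\hat Y<\sum_jb_j\le N_i^\alpha$ for all $i$. Therefore, $\hat p_i>0$ if $k_i=N_i$. If $k_i<N_i$, then $Q(k_i,r_i)>1$, so that $k_i>(m-2)r_i$, and again $\hat p_i>0$. All groups are thus active, and the fixed point is stable by Lemma~\ref{L1}.

Conversely, in any stable state, Theorem~\ref{T2} gives $Y<\sum_jb_j\le N_i^\alpha$, so that all groups are active. Lemma~\ref{L1}(i) then gives $\mathbf k\le B(\mathbf k)$. \hfill$\square$

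\emph{Proof of Theorem~\ref{T3}(b).} Here, $b_i=N_i$. We number the groups of sizes $600$, $225$, and $108$ as 1, 2, and 3, and suppose that a stable state exists.

First, we show that every small group has $k=20$. Otherwise, take a small group with the least $k$. Its share $p$ is at most $10^{-7}$. All strengths are at least $20$, so that $Y\ge10$. Every share is then at most $1-1/120$: for $k_j\le2$ because $s_j\le1200$, and for $k_j\ge3$ by Eq.~\ref{weak}. Let one member of the chosen group join, and let $Y$ change to $\theta Y$. If $\theta\le1.04$, the new share is at least $1-1.04\cdot19/20=0.012$. If $\theta>1.04$, each active rival loses $\min\{p_j,(\theta-1)(1-p_j)\}\ge p_j/3000$, so that the new share is at least $1/3000$. In both cases, its square exceeds $p$, contrary to (E).

It follows that $Y\ge400(1-10^{-7})$, whatever $k_1,k_2,k_3$ are. Let $Y_3$ be the intensity for groups 1--3 alone. If $Y_3\ge400$, then $Y=Y_3$, and otherwise $Y\le400$. Thus, $Y=\max\{400,Y_3\}$ up to a relative error of $10^{-7}$.

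Second, we restrict $(k_1,k_2,k_3)$. If $Y\ge400$, the small groups are inactive, and Theorem~\ref{T2} gives $Y<933$. In any case $Y<108^2$, so that groups 1--3 are active, with $k_2\ge2$ and $k_3\ge4$. Suppose that $Y>600$. Then, $p_1<1/2$, $p_2<1/3$, and $p_3<1/6$. These bounds follow from Eq.~\ref{eq} for $k_1\le2$, $k_2\le3$, and $k_3\le6$, respectively, and from Eq.~\ref{weak} for larger values. They contradict $p_1+p_2+p_3=1$, and hence $Y\le600$.

For $k_i\ge2$, Eq.~\ref{weak} means $Y>b_ik_i(k_i-2)/(k_i-1)$. This excludes $k_1\ge3$, $k_2\ge4$, and $k_3\ge7$. The value $k_3=6$ requires $Y>518.4$, whereas $Y$ is at most its value at $(2,3,6)$, which is exactly $518.4$. We are left with $k_1\in\{1,2\}$, $k_2\in\{2,3\}$, and $k_3\in\{4,5\}$.

Third, we examine these eight states. For $k_1=2$, the shares are as follows, with errors below $10^{-6}$.
\begin{center}
\begin{tabular}{cccl}
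\hline
$(k_1,k_2,k_3)$ & $\max\{400,Y_3\}$ & $(p_1,p_2,p_3)$ & profitable move\\
\hline
$(2,2,4)$ & $400$ & $(2/3,\,1/9,\,2/27)$ & join in 2: $(9/25)^2>1/9$\\
$(2,3,4)$ & $432$ & $(16/25,\,9/25,\,0)$ & join in 3: $(1/9)^2>0$\\
$(2,3,5)$ & $480$ & $(3/5,\,13/45,\,1/9)$ & leave in 2: $(13/45)^2<5/53$\\
$(2,2,5)$ & $21600/53$ & $(35/53,\,5/53,\,13/53)$ & leave in 3: $(13/53)^2<2/27$\\
\hline
\end{tabular}
\end{center}
In the four states with $k_1=1$, we have $Y_3\le400$, so that $p_1=1/3$ within the same error. The table shows that joining in group 1 yields at least $(3/5)^2>1/3$. Each inequality has a margin above $10^{-2}$, so that none of the eight states is stable. \hfill$\square$

\section{Hierarchical prisoner's dilemma}
\emph{Proof of Theorem~\ref{T4}.} In both cases the $b_i$ are equal, and we may rescale them to one. In a stable state, all groups are active by Theorem~\ref{T2}. For equal sizes, this holds because some group is active, and for $\alpha=1$ because $Y<m\le N_i$. By Eq.~\ref{round}, all $k_i$ lie in $(Y,Y+2)$, and so differ by at most one.

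Consider any state in which all groups are active, $h$ groups have $k+1$ cooperators, and the other $m-h\ge1$ groups have $k$. Since $Y<k$, each of the former has a share above $1/(k+1)$, which gives $h\le k$. If one of the latter gains a cooperator, then
\begin{equation*}
\sum_j\Big(1-\frac{k}{k_j}\Big)=\frac{h+1}{k+1}\le1
\end{equation*}
in the new state. Hence, $\hat Y\le k$ there, and no formal share is negative. The converse in Lemma~\ref{L1}(ii) thus applies to this move.

First, suppose that such a state is stable with $h\ge1$. Let $k_i=k$ and $k_j=k+1$. Then, $r_i>r_j$, and (I) for group $j$ gives $Q(k,r_i)<Q(k,r_j)\le1$. Moreover, $k<N_i$. This is clear for equal sizes, and follows from $k+1\le m-1$ (Theorem~\ref{T1}) for $\alpha=1$. Group $i$ therefore violates (E). All stable states are thus symmetric.

Second, in a symmetric state, all groups are active and $r_i=k/(m-1)$. We have
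\begin{equation*}
Q(k-1,r_i)=\Big(\frac{k}{m-1}-1\Big)\Big(\frac{km}{m-1}-1\Big),\qquad
Q(k,r_i)=\frac{k^2m}{(m-1)^2}.
\end{equation*}
The first expression is at most zero for $k\le m-1$, and is at least $(m^2-m+1)/(m-1)^2>1$ for $k\ge m$. Hence, (I) is equivalent to $k\le m-1$. The second exceeds one exactly when $k^2>m-2+1/m$, i.e., $k^2\ge m-1$. Hence, (E) holds exactly when $k=N_i$ or $k\ge\sqrt{m-1}$. \hfill$\square$

\section{Dependence on $m$}
In this section, we prove Theorem~\ref{T5}. The function $H$ is continuous and nonincreasing with $H(0)>0$, so that Eq.~\ref{self} has a unique positive solution. For $T>0$, put
\begin{equation*}
\phi_i(T):=T(N_i/L)^{1-\alpha},\qquad
\xi_i(T):=\lfloor\phi_i(T)\rfloor+1-\phi_i(T)\in(0,1].
\end{equation*}
If $Y=TL^{\alpha-1}$, then $\phi_i=Y/b_i$. Since $Y$ depends on all the sizes, we need equidistribution simultaneously for all sequences of $T$.

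\begin{lemma}\label{L2}
With probability one, the following holds along every subsequence of $m$ and for every choice of $T=T_m\to\infty$ with $T_m=O(m)$. The empirical distribution of $(\nu_i,\xi_i(T))$, $i\le m$, converges weakly to the product of $f$ and the uniform distribution on $[0,1]$.
\end{lemma}

\emph{Proof.} Write $e(x)=e^{2\pi\sqrt{-1}x}$. The empirical distribution of the $\nu_i$ converges to $f$ almost surely. By Weyl's criterion, it is enough to show that
\begin{equation*}
S_m(T):=\frac1m\sum_{i\le m}\mathbf 1_I(\nu_i)\,e(\ell\phi_i(T))\to0
\end{equation*}
for each interval $I$ with rational endpoints and each integer $\ell\ne0$.

The function $S_m$ is Lipschitz in $T$, with a deterministic constant independent of $m$. For fixed $T$, Hoeffding's inequality gives $\Pr(|S_m-\mathbb ES_m|>\varepsilon)\le4e^{-m\varepsilon^2/4}$. Apply this on a grid of mesh $1/m$ in $(0,m^2]$. The Borel--Cantelli lemma then gives $\sup_{T\le m^2}|S_m-\mathbb ES_m|\to0$ almost surely, for all of the countably many pairs $(I,\ell)$.

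It remains to estimate $\mathbb ES_m(T)=\int_If(\nu)e(g(\lceil L\nu\rceil))d\nu$, where $g(x)=\ell T(x/L)^{1-\alpha}$. By approximating $f\mathbf 1_I$ in the integral norm by step functions, we may replace it by the indicator of a compact interval $J\subset(0,\infty)$. The integral is then $L^{-1}\sum_{n\in LJ}e(g(n))+O(1/L)$.

We use van der Corput's estimate \cite{GK}: if $g$ is twice continuously differentiable and $0<\Lambda\le|g''|\le A\Lambda$ on an interval of length $D\ge1$, then the sum of $e(g(n))$ over its integers is $O(AD\Lambda^{1/2}+\Lambda^{-1/2})$. Since $\alpha(\alpha-1)\ne0$, this applies on $LJ$ with $\Lambda$ of order $T/L^2$ and $A$ constant. We obtain
\begin{equation*}
\frac1L\sum_{n\in LJ}e(g(n))=O\Big(\frac{\sqrt T}{L}+\frac1{\sqrt T}\Big).
\end{equation*}
This tends to zero, because $T\to\infty$ and $T=O(L)$. \hfill$\square$

The condition of Theorem~\ref{T3}(a) may fail for $\lambda>0$, so that existence needs another argument.

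\begin{lemma}\label{L3}
Let $K:=\lceil1+2\sqrt m\,\rceil$. If in some state all groups satisfy {\rm(I)} and $k_i\ge K$, then a stable state exists.
\end{lemma}

\emph{Proof.} Suppose that group $j$ violates (E), and increase $k_j$ by one. We show that all groups still satisfy (I). Repeating this step then leads to a stable state, since $\sum_ik_i$ is bounded.

Group $j$ satisfies (I) by its choice. Raise $s_j$ continuously from its old to its new value. Along this path, the share of $j$ is nondecreasing and the other shares are nonincreasing. By Eq.~\ref{weak} at the endpoints, all shares stay below $1/(K-1)$. At least $K$ groups are therefore active throughout.

Fix $i\ne j$. Let $Y,p$ be the intensity and the share of $i$ before the step, and $\bar Y,\bar p$ those after it. Primes denote the same quantities with $k_i$ replaced by $k_i-1$. We know that $p'\le p^2$, and must show that $\bar p'\le\bar p^2$. We may assume $\bar p'>0$, in which case $i$ is active in all four states.

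When $a$ groups are active, $1/Y=(a-1)^{-1}\sum_{l\ \mathrm{active}}1/s_l$. Thus, $1/Y$ is a continuous, piecewise linear function of $1/s_j$. Its slope is $1/(a-1)$ where $j$ is active, and zero elsewhere. In the unprimed system, the slope along the path is at most $1/(K-1)$. Wherever it is positive, $j$ is also active in the primed system, whose intensity is no higher, and the slope there is at least $1/m$. Hence,
\begin{equation*}
\frac1{Y'}-\frac1{\bar Y'}\ge\frac{K-1}{m}\Big(\frac1Y-\frac1{\bar Y}\Big).
\end{equation*}
Monotonicity and homogeneity give $Y'\bar Y'\ge(1-1/K)^2Y\bar Y\ge Y\bar Y/2$, since $K\ge4$. As $(K-1)^2\ge4m$, it follows that
\begin{equation*}
\bar Y'-Y'\ge\frac{K-1}{2m}(\bar Y-Y)\ge\frac{2}{K-1}(\bar Y-Y)\ge2p(\bar Y-Y).
\end{equation*}
Therefore,
\begin{equation*}
p'-\bar p'=\frac{\bar Y'-Y'}{(k_i-1)b_i}\ge2p\,\frac{\bar Y-Y}{k_ib_i}=2p(p-\bar p)\ge p^2-\bar p^2 .
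\end{equation*}
Together with $p'\le p^2$, this gives $\bar p'\le\bar p^2$. \hfill$\square$

\emph{Proof of Theorem~\ref{T5}.} We work on the event of Lemma~\ref{L2}. Suppose that $T\to\infty$ and $T/m\to w\in[0,\infty)$. The inequality $\phi_i<N_i$ is equivalent to $(N_i/L)^\alpha>T/L$, and $T/L\to\lambda w$. Since the limit distribution has a density, Lemma~\ref{L2} gives
\begin{equation}
\frac1m\sum_{i:\,\phi_i<N_i}\xi_i\,(N_i/L)^{\alpha-1}\to H(w).
\label{lim}
\end{equation}

First, we prove existence. Take $T=my/3$, $Y_0=TL^{\alpha-1}$, and $k_i=\min\{N_i,\lfloor\phi_i\rfloor+1\}$. In this state, Eq.~\ref{lim} yields
\begin{equation*}
F(Y_0)=\sum_{i:\,\phi_i<N_i}\frac{\xi_i}{\phi_i+\xi_i}\to\frac{H(y/3)}{y/3}\ge3 .
\end{equation*}
For large $m$, the sum thus exceeds one even without its $i$th term. After a departure from group $i$, the intensity still exceeds $Y_0\ge(k_i-1)b_i$, and the group is inactive. All groups therefore satisfy (I). Both $N_i$ and $\phi_i$ are at least a positive constant times $m$, so that Lemma~\ref{L3} applies for large $m$.

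Second, take any sequence of stable states, and write $Y=TL^{\alpha-1}$. By Theorem~\ref{T2}, $T=O(m)$, and the active groups are those with $\phi_i<N_i$. Also, $T$ is bounded away from zero, because $Y\ge\frac12\min_ib_i$. We claim that $T\to\infty$. Otherwise, $T\to T_\infty\in(0,\infty)$ along a subsequence. The $\phi_i$ are then bounded, and all groups are active for large $m$. The empirical distribution of the $\phi_i$ converges to that of $T_\infty\nu^{1-\alpha}$, which has no atoms. Hence, for some $\delta>0$, at least half of the groups have $\xi_i\ge\delta$. Since $k_i\ge\phi_i+\xi_i$, they have $p_i\ge\delta/(\phi_i+1)$. This contradicts $\sum_ip_i=1$ for large $m$.

Third, we identify the limit. As $\min_i\phi_i\to\infty$, Eq.~\ref{weak} gives $\max_ip_i\to0$. For an active group, $k_ip_i=k_i-\phi_i$ is congruent to $\xi_i$ modulo one and lies in $(0,1+p_i)$ by Eq.~\ref{round}. It therefore equals $\xi_i$ unless $\xi_i<p_i$. By Lemma~\ref{L2}, there are only $o(m)$ such exceptions. Put $\eta_i:=N_iX_i/M\in[0,1)$. By Eq.~\ref{cost},
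\begin{equation}
\eta_i=\xi_i+o(1)
\label{eta}
\end{equation}
uniformly over all but $o(m)$ active groups. Equation~\ref{cost} also gives $Y=\sum_ib_i\eta_i$, i.e.,
\begin{equation*}
\frac Tm=\frac1m\sum_{i:\,\phi_i<N_i}\eta_i\,(N_i/L)^{\alpha-1}.
\end{equation*}
By Eqs.~\ref{lim} and \ref{eta}, every limit point $w$ of $T/m$ satisfies $w=H(w)$. Thus, $T/m\to y$. Together with $0<k_i-\phi_i<2$, this proves (a).

The limiting fraction of active groups is positive, because $H(y)=y>0$. Part (b) now follows from Lemma~\ref{L2} and Eq.~\ref{eta}. So does the limit in (c), since
\begin{equation*}
\frac1M\sum_iX_i=\frac mL\cdot\frac1m\sum_{i:\,\phi_i<N_i}\frac{\eta_i}{N_i/L}.
\end{equation*}

Last, let $\nu_+$ be the maximum of the support of the distribution of $\nu$. Writing $1/\nu=\nu^{\alpha-1}/\nu^\alpha$ and using Eq.~\ref{self}, we find $\lambda y/\nu_+^\alpha\le W(\lambda)\le1$. As $\lambda\to\infty$, these bounds force $H(y)=y\to0$. Hence, $\lambda y\to\nu_+^\alpha$, and $W(\lambda)\to1$. \hfill$\square$

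\end{document}
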